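# The Capacity Region of Gaussian Fading Multiple-Access Channels with Linearly Coded Common Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Gaussian Multiple-Access Channel (MAC) with $p$ transmitters, $q$ receivers and stationary ergodic matrix-valued fading. Every receiver knows the channel state and decodes all messages. Every transmitter observes a deterministic function of the current state and holds fixed linear combinations of the messages over a finite field. First, we determine the capacity region. Under an expected power constraint $P$, if one message is known to all transmitters, we show that the $\epsilon$-capacity region equals the capacity region at power $P/(1-\epsilon)$ for every $\epsilon<1$. The main theorem of Haghi, Khosravi-Farsani, Aref and Marvasti is the case of $\epsilon=0$, nonnegative scalar gains, and one common message with private messages. Next, for a per-message power constraint and gains with finite second moment, we prove a strong converse under a mixing condition that cannot be omitted. For independent, identically distributed (i.i.d.) states it is exponential. If, in addition, all pairs of transmitters have the same common part, codes with fixed error probability exceed the capacity region by at most $O(n^{-1/2})$.

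## I. Introduction

The capacity region of the MAC with independent messages is due to Ahlswede [1] and Liao [2]. Slepian and Wolf [3] added a message known to both transmitters. Han [4] treated discrete channels in which each message is known to an arbitrary set of transmitters; see also [5]. For Gaussian channels without fading, Gaussian signaling was proved optimal for two cooperating transmitters in [6], for three multi-antenna transmitters in [7], and for general message sets in [8].

With fading, the answer also depends on the Channel State Information at the Transmitters (CSIT). Liu and Ulukus [9] solved the two-transmitter problem with a common message and perfect CSIT. Haghi, Khosravi-Farsani, Aref and Marvasti [10, Th. 1] allowed $p$ transmitters, $q$ receivers, stationary ergodic fading, and a different function of the state at each transmitter. Their gains are nonnegative scalars, and one shared Gaussian stream is then optimal. Miretti, Kobayashi, Gesbert and de Kerret [11] obtained the region for two transmitters, i.i.d. complex vector fading and finite CSIT alphabets, and indicated extensions to more antennas and transmitters. They found that more streams than antennas may be needed. In all of these works a transmitter knows a message either fully or not at all, and the error probability tends to zero.

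Results for nonvanishing error probability mostly concern independent messages. Strong converses were proved for the discrete MAC in [12], [13] and for the Gaussian MAC in [14], [15]. For two users, Kosut [16] reduced the remainder to $O(n^{-1/2})$, and Tan [17] found the exact second-order term at the corner points of the Gaussian region. Scarlett and Tan [18] found it for two Gaussian users with degraded message sets and no fading.

In this paper we strengthen [10, Th. 1] in three ways.

1) We find the capacity region for matrix-valued stationary ergodic fading and arbitrary CSIT alphabets, when each transmitter holds fixed *linear combinations* of the messages. This includes Han's message sets. It also includes coded storage, such as three transmitters holding $a$, $b$ and $a+b$, which is outside the models of [3]–[11] even without fading.

2) Under the expected power constraint used in [10], and when one message is known to all transmitters, we find the $\epsilon$-capacity region for every $\epsilon<1$. No mixing assumption is needed.

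3) Under a per-message power constraint, and for gains with finite second moment, we prove a strong converse for mixing states and an exponential one for i.i.d. states. For i.i.d. states and the messages of [10], the remainder is $O(n^{-1/2})$ for all $p$ and $q$.

Several of our tools are known. Reading a precoder off a Gram matrix follows [11]. The orthogonal decomposition of a code is a version of Hoeffding's [19]. The factor $1/(1-\epsilon)$ is known for a single user [20], and Lemma 1 is a standard change of measure [21], [22]. Conditionally independent copies are used in the same spirit in the box argument of Erdős [23], the copy lemma [24] and the inflation technique [25]. The main new ingredient of the strong converse is Lemma 2, which decomposes a code on an arbitrary subset of the message tuples.

Section II describes the model. Subsection III-A treats the capacity and $\epsilon$-capacity regions, and Subsection III-B the strong converse. Section IV gives examples, and Section V concludes.

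## II. Preliminaries and Definitions

Logarithms are natural, $[p]=\{1,\dots,p\}$, and $\mathbb C(x)=\frac12\log(1+x)$. The symbol $\preceq$ denotes the positive semidefinite order, and $\phi$ is the standard Gaussian density in the relevant dimension.

*A) Gaussian Fading Channel*

At time $t$, transmitter $i\in[p]$ sends a real vector $X_{i,t}$. These vectors are stacked into $X_t$. Receiver $j\in[q]$ observes

$$Y_{j,t}=\mathbf H_j(S_t)X_t+Z_{j,t}\in\mathbb R^{b_j}.\tag{1}$$

The noise $Z_{j,t}$ is standard Gaussian, i.i.d. in time, and independent of the states and messages. The state process $\{S_t\}$ is stationary and ergodic, takes values in a standard Borel space, and is independent of the messages. We write $S$ for a generic state. To keep all rates finite, we assume throughout that $\mathbb E\log(1+\|\mathbf H_j(S)\|)<\infty$. Complex channels are covered by separating real and imaginary parts.

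As in [10], each receiver knows $S^n$, and transmitter $i$ knows $E_{i,t}=\xi_i(S_t)$ at time $t$, for a measurable map $\xi_i$.

*B) Linearly Coded Common Information*

Fix a finite field $\mathbb F$, integers $d_1,\dots,d_m$, and matrices $B_{ik}$ over $\mathbb F$ with $d_k$ columns. The messages $W_k\in\mathbb F^{d_k\times \ell_k}$, $k\in[m]$, are independent and uniform. The lengths $\ell_k$ are chosen with the code, and the rates are $R_k=\frac1n d_k\ell_k\log|\mathbb F|$. Transmitter $i$ holds $(B_{ik}W_k)_{k\in[m]}$.

Ordinary message sets correspond to $d_k=1$ and $B_{ik}\in\{0,1\}$. Such a message may have any finite alphabet, regarded as a cyclic group.

The tuple $W$ is uniform on a finite abelian group $\mathcal W$. Transmitter $i$ knows exactly the coset $W+N_i$, where $N_i=\{w:B_{ik}w_k=0\text{ for all }k\}$. For nonempty $A\subseteq[p]$, put

$$N_A=\sum_{i\in A}N_i,\qquad V_A=W+N_A .$$

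Every transmitter in $A$ can compute $V_A$, which we call their *common part*.

A *cut* is a family $\mathcal A$ of nonempty subsets of $[p]$ that contains all supersets of its members. The empty family is a cut. Given $V_{\mathcal A}=(V_A)_{A\in\mathcal A}$, the tuple $W$ is uniform on a coset of $\bigcap_{A\in\mathcal A}N_A$. This coset has $e^{nR(\mathcal A)}$ elements, where

$$R(\mathcal A)=\sum_{k=1}^m c_k(\mathcal A)R_k,\qquad c_k(\mathcal A)=\frac1{d_k}\dim\bigcap_{A\in\mathcal A}\ \sum_{i\in A}\ker B_{ik},\tag{2}$$

and $c_k(\emptyset)=1$.

A length-$n$ code consists of measurable encoders $x_{i,t}(w,s)$, which depend only on $(w+N_i,\xi_i(s))$, and a decoder at each receiver. Let $\mathcal D$ be the event that all receivers decode $W$ correctly, and let $P_e=1-\Pr(\mathcal D)$. For $P=(P_1,\dots,P_p)$ with positive entries, the *expected* power constraint of [10] is

$$\frac1n\sum_{t=1}^n\mathbb E\|x_{i,t}(W,S)\|^2\le P_i,\qquad i\in[p].\tag{3}$$

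The stronger *per-message* constraint is

$$\frac1n\sum_{t=1}^n\mathbb E\|x_{i,t}(w,S)\|^2\le P_i,\qquad i\in[p],\ w\in\mathcal W.\tag{4}$$

A rate vector $R$ is $\epsilon$-achievable if there is a sequence of codes whose rates tend to $R$ and for which $\limsup P_e\le\epsilon$. The closure of the set of such vectors under (3) is $\mathcal C_\epsilon(P)$. The capacity region is $\mathcal C_0(P)$.

*C) Precoders*

A *precoder* assigns to each nonempty $A\subseteq[p]$ a measurable matrix function $G_A(s)$, with one row per transmit antenna and finitely many columns. The rows $G_{A,i}$ of transmitter $i$ depend only on $\xi_i(s)$, and they vanish if $i\notin A$. The power at transmitter $i$ is $\sum_A\mathbb E\|G_{A,i}(S)\|_F^2$. Put

$$K_A=G_AG_A^{\mathsf T},\qquad K^{\mathcal A}=\sum_{A\notin\mathcal A}K_A,\qquad \Phi_j(K)=\tfrac12\,\mathbb E\log\det\!\big(I+\mathbf H_j(S)K(S)\mathbf H_j(S)^{\mathsf T}\big).$$

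Define

$$\mathcal R(P)=\operatorname{cl}\bigcup\Big\{R\in\mathbb R_+^m:\ R(\mathcal A)\le\Phi_j(K^{\mathcal A})\text{ for all }j\in[q]\text{ and all cuts }\mathcal A\Big\},\tag{5}$$

where the union is over precoders of power at most $P$. We shall use four elementary facts.

**(F1)** Scaling precoders and placing them side by side realizes every finite nonnegative combination of families $(K_A)$. Each $\Phi_j$ is monotone and concave, with $\Phi_j(0)=0$. Hence $\mathcal R(P)$ is convex, and $\Phi_j(\lambda K)\ge\lambda\Phi_j(K)$ for $0\le\lambda\le1$.

**(F2)** We have
$$\log\det(I+\mathbf H_jK\mathbf H_j^{\mathsf T})\le b_j\log(1+\|\mathbf H_j\|^2)+b_j\log(1+\operatorname{tr}K).$$
Since $\log^2(1+x)\le x$, these log-determinants are uniformly integrable over all precoders of bounded power. In particular, $\Phi_j$ is bounded on such precoders.

**(F3)** Suppose one precoder of power at most $P$ satisfies $R(\mathcal A)\le\Phi_j(K^{\mathcal A})+\eta$ for all $j$ and $\mathcal A$. Then $R$ is within $\ell_\infty$-distance $d\eta$ of $\mathcal R(P)$, where $d=\max_kd_k$. Indeed, every nonzero $c_k(\mathcal A)$ is at least $1/d$. So $R'_k=\max\{R_k-d\eta,0\}$ satisfies either $R'(\mathcal A)=0$ or $R'(\mathcal A)\le R(\mathcal A)-\eta$.

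**(F4)** For random vectors $F_t(s)$, $t\in[n]$, on a finite probability space, write
$$\Gamma[F](s)=\frac1n\sum_t\mathbb E\big[F_t(s)F_t(s)^{\mathsf T}\big].$$
Suppose block $i$ of $F_t(s)$ depends on $s$ only through $\xi_i(s)$ and vanishes for $i\notin A$. Then $\Gamma[F]$ is an admissible $K_A$. To see this, take one column $\sqrt{\Pr(\omega)/n}\,F_t(\omega,s)$ for each time $t$ and each outcome $\omega$.

## III. Main Results

*III-A) Capacity and $\epsilon$-capacity regions*

**Theorem 1:** Consider the channel (1) with stationary ergodic states and any matrices $B_{ik}$.

I) The capacity region is $\mathcal R(P)$, under either (3) or (4).

II) For $0<\epsilon<1$, under (3),
$$\mathcal C_\epsilon(P)\subseteq\mathcal R\Big(\frac{P}{1-\epsilon}\Big).$$
Equality holds if one of the messages is known to all transmitters.

*Remarks:*

1) The model of [10] has a common message, so both parts hold for it with equality. Proposition 1 below recovers the formula of [10].

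2) The common parts $V_A$ can be linearly dependent. Nevertheless, it is optimal to give each of them an independent Gaussian codebook.

3) If the CSIT alphabets are finite, $K_A$ is determined by the Gram matrix of finitely many rows. The boundary of (5) is then given by a finite-dimensional convex program, as in [11]. For infinite alphabets the closure in (5) can be necessary (Example 2).

4) Replacing $S_t$ by the shifted trajectory $(S_{t+k})_{k\in\mathbb Z}$ preserves stationarity and ergodicity. Thus Theorem 1 also covers delayed CSIT, sliding windows of CSIT, and knowledge of the entire past.

*Proof of Theorem 1:* We prove achievability first, and then a converse for all $\epsilon\in[0,1)$ at once.

<u>Achievability part</u>: Fix a precoder and a rate vector satisfying the inequalities in (5). By (F1), after shrinking both slightly, we may assume that all powers are strictly below $P_i$. We may also assume that, for some $\gamma>0$,
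$$R(\mathcal A)+2\gamma\le\Phi_j(K^{\mathcal A})\quad\text{whenever }R(\mathcal A)>0.$$
Round the message lengths down to integers.

*Encoding:* For every $A$, every coset $v$ of $N_A$ and every $t$, draw an independent standard Gaussian vector $U_{A,t}(v)$. Put
$$x_t(w,s)=\sum_AG_A(s)U_{A,t}(w+N_A).$$
Transmitter $i$ can compute its block, since only sets $A\ni i$ contribute to it.

The left side of (4) is an average of i.i.d. variables with mean below $P_i$. Whenever it exceeds $P_i$, transmitter $i$ sends zero instead. This happens with vanishing probability, so it suffices to analyze the unmodified code.

*Decoding:* Let $\imath_{j,\mathcal A}(w)$ be the log-likelihood ratio of $Y_j^n$ between the following two product laws, with all matrices evaluated at $S_t$:
$$\prod_t\mathcal N\big(\mathbf H_jx_t(w,S_t),I\big),\qquad \prod_t\mathcal N\Big(\mathbf H_j\sum_{A\in\mathcal A}G_AU_{A,t}(w+N_A),\ I+\mathbf H_jK^{\mathcal A}\mathbf H_j^{\mathsf T}\Big).$$
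Receiver $j$ looks for a unique $w$ such that $\imath_{j,\mathcal A}(w)>nR(\mathcal A)+n\gamma$ for all cuts with $R(\mathcal A)>0$.

For the transmitted tuple $w$, the term at time $t$ is $\frac12\log\det(I+\mathbf H_jK^{\mathcal A}\mathbf H_j^{\mathsf T})$ plus half the difference of two $\chi^2_{b_j}$ variables. Each of the two $\chi^2$ sequences is i.i.d. given $S^n$. By the ergodic theorem, $\imath_{j,\mathcal A}(w)/n\to\Phi_j(K^{\mathcal A})$ in probability. So $w$ passes all tests with probability tending to one.

For $w'\ne w$, the family $\mathcal A=\{A:w'-w\in N_A\}$ is a cut with $R(\mathcal A)>0$. At most $e^{nR(\mathcal A)}$ tuples $w'$ give this cut. The codewords $U_A(w'+N_A)$ with $A\notin\mathcal A$ are independent of the states, the noise and the transmitted codewords. Averaging over them turns the first law into the second, so $\mathbb E\,e^{\imath_{j,\mathcal A}(w')}=1$. By Markov's inequality, each receiver and cut contribute at most $e^{-n\gamma}$ to the error probability. Thus $\mathcal R(P)$ is achievable under (4), and hence under (3).

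Now suppose that $W_1$ is known to all transmitters, so that $c_1(\mathcal A)=0$ for every nonempty cut. Put $P'=P/(1-\epsilon)$. If $\mathcal R(P')=\{0\}$, there is nothing to prove. Otherwise some precoder has $\Phi_j(K^{\emptyset})>0$ for all $j$, so $\mathcal R(P')$ contains a point with $R_1>0$. By convexity such points are dense in $\mathcal R(P')$.

For such points, take the codes above with per-message power $P'$. Silence all transmitters on a fraction $\epsilon$, rounded up, of the values of $W_1$. Then (3) holds with power $P$, and $P_e\le\epsilon+o(1)$.

<u>Converse part</u>: We begin with a change of measure.

**Lemma 1:** Let $(\tilde W,V)$ be finite random variables independent of the states and noise, and let $\tilde W$ be the transmitted tuple. Fix $j$ and positive densities $Q_t(y\mid v,s)$, and put
$$\imath_t=\log\frac{\phi(Z_{j,t})}{Q_t(Y_{j,t}\mid V,S_t)}.$$
Suppose that the $\imath_t$ are integrable and that a probability law $\Pr^*$ has density at most $1_{\mathcal D}/\beta$ with respect to $\Pr$. Then
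$$\mathbb E^*\log\frac1{P_{\tilde W|V}(\tilde W\mid V)}\le\mathbb E^*\sum_t\imath_t+\log\frac1\beta.$$

*Proof:* Given $(V,S^n)$, the expectation of $1_{\mathcal D}\,e^{-\sum_t\imath_t}/P_{\tilde W|V}(\tilde W\mid V)$ is at most the sum of the $\prod_tQ_t$-probabilities of the decoding sets of receiver $j$. These sets are disjoint, so the sum is at most one. The claim follows from Jensen's inequality under $\Pr^*$. ∎

Let $R$ be $\epsilon$-achievable under (3), by codes with rates $R^{(n)}$ and success events $\mathcal D_n$. Pass to a subsequence along which $\alpha_n=\Pr(\mathcal D_n)\to\alpha\ge1-\epsilon$.

*Step 1: A precoder for each code.* On functions on $\mathcal W$, let $\mathsf M_i$ average over translations by $N_i$. These operators are commuting orthogonal projections. Therefore

$$\Pi_A=\prod_{i\in A}\mathsf M_i\prod_{i\notin A}(1-\mathsf M_i),\qquad A\subseteq[p],\tag{6}$$

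are mutually orthogonal projections that sum to the identity.

Put $x^A_t(\cdot,s)=\Pi_Ax_t(\cdot,s)$. Block $i$ of $x_t$ is $N_i$-invariant, so block $i$ of $x_t^A$ vanishes for $i\notin A$. In particular $x^\emptyset=0$. By (F4) and orthogonality, the matrices $K_A^{(n)}=\Gamma[x^A]$ define a precoder of power at most $P$.

Also, $x^A$ is $N_A$-invariant. Hence $F_t=\sum_{A\in\mathcal A}x^A_t$ is a function of $(V_{\mathcal A},s)$. The residual $r_t=x_t-F_t$ satisfies

$$\Gamma[r]=\sum_{A\notin\mathcal A}K^{(n)}_A.\tag{7}$$

*Step 2: Averaging over blocklengths.* Conditioning on $\mathcal D_n$ can bias the states. To control this bias, put $\pi_n(s)=\frac1n\sum_t\Pr(\mathcal D_n\mid S_t=s)\in[0,1]$. For bounded measurable $f$, the ergodic theorem gives
$$\mathbb E[\pi_n(S)f(S)]=\mathbb E\Big[1_{\mathcal D_n}\frac1n\sum_tf(S_t)\Big]\longrightarrow\alpha\,\mathbb Ef(S).$$
Thus $\pi_n$ converges weakly in $L^2$ to the constant $\alpha$.

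By Mazur's lemma, a weak limit is a norm limit of convex combinations of any tail of the sequence. So for every $\eta>0$ there are finitely many positive weights $\lambda_n$, with sum one and indices $n\ge1/\eta$, such that $\bar\pi=\sum_n\lambda_n\pi_n$ satisfies $\mathbb E|\bar\pi(S)-\alpha|\le\eta$. By (F1),
$$K_A=\frac1\alpha\sum_n\lambda_nK_A^{(n)}$$
defines a precoder of power at most $P/\alpha$. It does not depend on the receiver or the cut.

*Step 3: The rate bounds.* Fix $j$ and $\mathcal A$, and drop the index $j$. Put $\Sigma=I+\mathbf HK^{\mathcal A}\mathbf H^{\mathsf T}$. Apply Lemma 1 to each of the selected codes, with $\tilde W=W$, $V=V_{\mathcal A}$, $Q_t=\mathcal N(\mathbf HF_t,\Sigma)$ and $\Pr^*=\Pr(\cdot\mid\mathcal D_n)$. Since $\alpha_n\log(1/\alpha_n)\le1$, we get

$$\alpha_nR^{(n)}(\mathcal A)\le\mathbb E\Big[1_{\mathcal D_n}\frac1n\sum_t\imath_t\Big]+\eta.\tag{8}$$

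Here $2\imath_t=\psi(S_t)+e_t+\nu_t$, where
$$\psi=\log\det\Sigma+\operatorname{tr}\Sigma^{-1}-b,\qquad e_t=r_t^{\mathsf T}\mathbf H^{\mathsf T}\Sigma^{-1}\mathbf Hr_t\ge0,$$
$$\nu_t=2r_t^{\mathsf T}\mathbf H^{\mathsf T}\Sigma^{-1}Z_t+Z_t^{\mathsf T}(\Sigma^{-1}-I)Z_t-\operatorname{tr}(\Sigma^{-1}-I).$$
By (7),

$$\sum_n\frac{\lambda_n}n\sum_t\mathbb Ee_t=\alpha\,\mathbb E[b-\operatorname{tr}\Sigma^{-1}]\le b.\tag{9}$$

Given $(W,S^n)$, the $\nu_t$ are independent and centered, with variances at most $4e_t+2b$. In particular, all terms above are integrable. The Cauchy–Schwarz inequality and (9) give
$$\sum_n\lambda_n\mathbb E\Big|\frac1n\sum_t\nu_t\Big|\le\sqrt{6b\eta}.$$

Average (8) with the weights $\lambda_n$, and bound $1_{\mathcal D_n}e_t$ by $e_t$. This yields
$$\sum_n\lambda_n\alpha_nR^{(n)}(\mathcal A)\le\alpha\,\Phi_j(K^{\mathcal A})+\tfrac12\mathbb E[(\bar\pi-\alpha)\psi]+\tfrac12\sqrt{6b\eta}+\eta.$$

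As $\eta\to0$, the left side tends to $\alpha R(\mathcal A)$. We have $0\le\psi\le\log\det\Sigma$ and $|\bar\pi-\alpha|\le1$, so (F2) gives $\mathbb E[(\bar\pi-\alpha)\psi]\to0$. By (F3), $R\in\mathcal R(P/\alpha)\subseteq\mathcal R(P/(1-\epsilon))$. This proves Theorem 1. ∎

We next check that (5) contains the formula of [10], whose sum-rate bound is derived there in (27) and (42).

**Proposition 1:** Let $p\ge2$, let all terminals have one antenna, and let $\mathbf H_j=(S_{j1},\dots,S_{jp})/\sigma_j$ with $S_{ji}\ge0$. Let $W_0$ be common to all transmitters and $W_i$ private to transmitter $i$. Then $\mathcal R(P)$ is the closure of the set of rates satisfying, for all $j$ and all $\Lambda\subseteq[p]$,
$$\sum_{i\in\Lambda}R_i\le\mathbb E\,\mathbb C\Big(\sigma_j^{-2}\sum_{i\in\Lambda}S_{ji}^2\varphi_i(1-\varrho_i^2)\Big),$$
$$\sum_{i=0}^pR_i\le\mathbb E\,\mathbb C\Big(\sigma_j^{-2}\Big[\sum_iS_{ji}^2\varphi_i+2\sum_{i<i'}S_{ji}S_{ji'}\varrho_i\varrho_{i'}\sqrt{\varphi_i\varphi_{i'}}\Big]\Big),$$
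for some functions $\varphi_i(E_i)\ge0$ and $\varrho_i(E_i)\in[0,1]$ with $\mathbb E\varphi_i\le P_i$.

*Proof of Proposition 1:* For $|A|\ge2$, the common part $V_A$ is $W_0$. So the only cuts that matter are the empty cut and, for each $\Lambda$, the cut that omits just the singletons from $\Lambda$.

Let $\varphi_i(e)$ be the total power of transmitter $i$ at CSIT value $e$, and let $\varphi_i(1-\varrho_i^2)$ be the part in $G_{\{i\}}$. The nonempty cuts give the first family of bounds.

By the Cauchy–Schwarz inequality, the off-diagonal entry $(i,i')$ of $K^\emptyset$ is at most $\varrho_i\varrho_{i'}\sqrt{\varphi_i\varphi_{i'}}$. The single column $G_{[p]}=(\varrho_i\sqrt{\varphi_i})_i$ attains all these bounds. Since $S_{ji}S_{ji'}\ge0$, this choice is optimal for every receiver and every state. ∎

*III-B) Strong converse under the per-message constraint*

The gain in part II of Theorem 1 comes from saving power on some messages, which (4) does not permit. Define the two-point mixing coefficients
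$$\mu_k=\sup_{B,B'}\big|\Pr(S_0\in B,S_k\in B')-\Pr(S_0\in B)\Pr(S_k\in B')\big|.$$
We say that *all pairs have the same common part* if $N_i+N_{i'}=N_{[p]}$ for all $i\ne i'$. This holds for the messages of [10], for any two transmitters, and whenever the transmitters' data are pairwise independent.

**Theorem 2:** Assume the constraint (4), and that $\mathbb E\|\mathbf H_j(S)\|^2<\infty$ for all $j$.

I) If $\frac1n\sum_{k=1}^n\mu_k\to0$, then $P_e\to1$ for every sequence of codes whose rates converge to a point outside $\mathcal R(P)$.

II) If the states are i.i.d., then every length-$n$ code whose rate vector is at $\ell_\infty$-distance $\Delta$ from $\mathcal R(P)$ satisfies

$$1-P_e\le2\exp\big(-cn\min\{\Delta,\Delta^{\kappa}\}\big).\tag{10}$$

Here $\kappa=2$ if all pairs have the same common part, and $\kappa=p+1$ otherwise. The constant $c>0$ depends only on the channel, the matrices $B_{ik}$ and $P$.

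*Remarks:*

1) The condition in part I holds for irreducible aperiodic finite Markov chains. It also holds when $S_t$ is a function of the current value of a stationary finite-dimensional Gaussian process whose covariances tend to zero. This includes Rayleigh and Rician fading with decaying correlation. Ergodicity alone is not enough (Example 3).

2) For $\kappa=2$ and $P_e\le\epsilon<1$, the bound (10) gives $\Delta=O(n^{-1/2})$. This order cannot be improved in general, because the single-user Gaussian channel attains it for $\epsilon>1/2$ [21].

*Proof of Theorem 2:* We restrict the code to the tuples that have a reasonable chance of being decoded. On such a subset, conditional expectations no longer commute, and the decomposition (6) is no longer orthogonal. The next lemma restores a decomposition, at the price of a little power and some side information $V$.

**Lemma 2:** Consider a code satisfying (4). Let $\tilde W$ be uniform on a nonempty set $\mathcal G\subseteq\mathcal W$, and put $D=\log(|\mathcal W|/|\mathcal G|)$. For every integer $L\ge2$ there is a precoder of power at most $(1+C/L)P$ with the following property. For every cut $\mathcal A$ there are a finite random variable $V$, jointly distributed with $\tilde W$, and vectors $F_t(V,s)$ such that

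$$\Gamma\big[x(\tilde W,\cdot)-F(V,\cdot)\big](s)\preceq K^{\mathcal A}(s)\quad\text{for all }s,\tag{11}$$

$$H(\tilde W\mid V)\ge nR(\mathcal A)-CL^{\kappa-1}D.\tag{12}$$

The constant $C$ depends only on $p$.

*Proof:* See Appendix I.

**Lemma 3:** Assume (4) and $\mathbb E\|\mathbf H_j(S)\|^2<\infty$. Let $(\tilde W,V)$ be as in Lemma 1, and suppose that $\Pr(\mathcal D\mid\tilde W)\ge\beta$ almost surely, where $0<\beta<1$. Put $\delta=\frac1n\log\frac1\beta$. Then
$$\frac1nH(\tilde W\mid V)\le\frac1n\sum_tI(\tilde W;Y_{j,t}\mid V,S_t)+\delta+\zeta.$$
Under the condition of part I, $\zeta\le\tau_n/\beta$, where $\tau_n\to0$. For i.i.d. states, $\zeta\le C(\sqrt\delta+\delta)$. Both $\tau_n$ and $C$ depend only on the channel and $P$.

*Proof:* See Appendix II.

Take a code with $P_e<1$, and put
$$\beta=\frac{1-P_e}2,\qquad\mathcal G=\{w:\Pr(\mathcal D\mid W=w)\ge\beta\}.$$
Then $2\beta\le|\mathcal G|/|\mathcal W|+\beta$, so $D\le n\delta$. Apply Lemma 2, generating $(\tilde W,V)$ independently of the states and noise.

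Subtract $\mathbf H_jF_t$ from $Y_{j,t}$ and use the Gaussian maximum entropy bound. Concavity of $\log\det$ and (11) give
$$\frac1n\sum_tI(\tilde W;Y_{j,t}\mid V,S_t)\le\Phi_j(K^{\mathcal A}).$$
By (F1) and (F2), scaling the precoder down to power $P$ lowers the right side by at most a constant times $1/L$. Combining this with (12), Lemma 3 and (F3), we obtain

$$\Delta\le C'\big(L^{-1}+L^{\kappa-1}\delta+\zeta\big),\tag{13}$$

where $C'$ does not depend on the code or on $L$.

For part I, suppose that $\beta$ is bounded away from zero along a subsequence. Then $\delta\to0$ and $\zeta\to0$ along it. Since $L$ is arbitrary, (13) forces $\Delta\to0$, which is a contradiction.

For part II, take $L=\max\{2,\lceil\delta^{-1/\kappa}\rceil\}$. Then $\Delta\le C''(\delta^{1/\kappa}+\delta)$, and so $\delta\ge c\min\{\Delta,\Delta^\kappa\}$. Since $1-P_e=2e^{-n\delta}$, this is (10). ∎

## IV. Examples

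*Example 1 (coded storage).* Let $Y=X_1+\dots+X_p+Z$, with equal powers $P$ and one message with $d$ rows, where $2\le d\le p$. Each transmitter stores $d-1$ independent combinations of the rows. Suppose that any $d$ of the $p$ kernel lines are linearly independent. Vandermonde vectors give such lines when $|\mathbb F|\ge p$. Then the capacity is
$$\mathbb C\big((d-1)pP\big).$$

For the upper bound, the cut $\{A:|A|\ge d\}$ has coefficient $1$ in (2). Every remaining codebook involves at most $d-1$ transmitters, so their total received power is at most $(d-1)pP$.

For the lower bound, give one column with equal entries to each set of size $d-1$, dividing the power equally among these sets. Consider a cut with coefficient $c$. Among the $d$ subsets of size $d-1$ of any $d$-set, any $h$ define hyperplanes whose intersection has dimension $d-h$. Hence at least $cd$ of these subsets lie outside the cut. By averaging over $d$-sets, at least a fraction $c$ of the received power lies outside the cut. The inequality $\mathbb C(cx)\ge c\,\mathbb C(x)$ finishes the argument.

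For $p=4$, $d=3$ and $P=1$, the capacity is $1.585$ bits. Independent inputs give at most $1.161$ bits, and full cooperation would give $2.044$ bits.

*Example 2 (signed gains).* Let $Y=X_1+\sigma X_2+Z$, with unit powers and a single message known to both transmitters. The state $(E_1,E_2,\sigma)$ is i.i.d. in time. The CSIT variables $E_1,E_2$ are independent, each with full support on $[r]$. With $\theta=1\{E_1=E_2\}$, let
$$\Pr(\sigma=\pm1\mid E_1,E_2)=\frac{3\pm2\theta}6.$$

Let $g_i(e)$ be the concatenation over $A$ of the rows $G_{A,i}$ at CSIT value $e$. Then
$$\mathbb E\,\frac{1+\|g_1(E_1)+\sigma g_2(E_2)\|^2}{3+2\sigma\theta}=\frac{1+\mathbb E\|g_1\|^2+\mathbb E\|g_2\|^2}3\le1.$$
By Jensen's inequality, the capacity is at most $\frac12\mathbb E\log(3+2\sigma\theta)$. This value is attained when $g_i(e)$ is the $e$-th unit vector.

Equality forces the ratio to equal one for both signs, which gives $\langle g_1(e),g_2(e')\rangle=1\{e=e'\}$. So every optimal precoder has at least $r$ shared columns, whereas one suffices in Proposition 1. If $[r]$ is replaced by $\mathbb N$, truncated precoders approach the capacity and no precoder with finitely many columns attains it.

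*Example 3 (periodic fading).* Let $Y_t=S_tX_t+Z_t$ without CSIT, where $S_t$ alternates between $0$ and $1$ with a uniform initial phase. This process is stationary and ergodic, and the capacity is $\frac12\mathbb C(P)$. A code that uses power $2P$ at even times only satisfies (4). It approaches the rate $\frac12\mathbb C(2P)$ with error probability tending to $1/2$. Thus part I of Theorem 2 is false without its mixing condition.

## V. Conclusion

We determined the capacity region of the Gaussian fading MAC with linearly coded common information, deterministic partial CSIT and perfect state information at the receivers. When one message is common to all transmitters, tolerating an error probability $\epsilon$ under the expected power constraint is equivalent to multiplying all powers by $1/(1-\epsilon)$. Under the per-message constraint and a second-moment condition, a strong converse holds for mixing states, and it is exponential for i.i.d. states. We have not determined whether $\kappa=2$ holds for every storage pattern, nor the exact second-order terms.

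## Appendix I
### Proof of Lemma 2

Write $\tilde V_A=\tilde W+N_A$ and $x=x(\tilde W,\cdot)$. Let $\Omega_i$ be the matrix obtained from $\Gamma[x]$ by keeping only its $i$-th diagonal block, and let $\Omega=\sum_i\Omega_i$. Then $\Gamma[x]\preceq p\,\Omega$. By (4), $\mathbb E\operatorname{tr}\Omega_i(S)\le P_i$.

For a cut $\mathcal A$, let $J=\{i:\{i\}\notin\mathcal A\}$. Every $A\notin\mathcal A$ is contained in $J$. For $i\notin J$, the block $x_i$ is a function of $\tilde V_{\mathcal A}$ and the state, and we always predict it exactly.

The side information will have the form $V=(\tilde V_{\mathcal A},T_1,\dots,T_M)$, where the samples $T_l$ are conditionally independent given $\tilde W$. Since $H(\tilde V_{\mathcal A})\le\log|\mathcal W|-nR(\mathcal A)$, we have $H(\tilde W\mid\tilde V_{\mathcal A})\ge nR(\mathcal A)-D$. Subadditivity of entropy then gives

$$H(\tilde W\mid V)\ge nR(\mathcal A)-D-\sum_l\big[H(T_l\mid\tilde V_{\mathcal A})-H(T_l\mid\tilde W)\big].\tag{14}$$

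We call the bracketed quantity the *cost* of the sample $T_l$.

*A) The general case: $\kappa=p+1$*

*An array of tuples in $\mathcal G$.* For a random element of a finite group, let $\operatorname{def}$ denote the logarithm of the size of the group minus the entropy. This quantity is nonnegative, and it does not increase under surjective homomorphisms.

Start with $(w_0,z_1,\dots,z_p)$ uniform on $\mathcal W\times N_1\times\dots\times N_p$, conditioned on $w_0+\sum_iz_i\in\mathcal G$. This vector has $\operatorname{def}=D$, and its sum is uniform on $\mathcal G$. For $i=1,\dots,p$ in turn, replace $z_i$ by $L$ conditionally independent copies $z_i(1),\dots,z_i(L)$, given all other variables then present. Call the final vector $\omega$, and put
$$W(u)=w_0+\sum_iz_i(u_i),\qquad u\in[L]^p.$$

The construction has three properties.

1) Every $W(u)$ is uniform on $\mathcal G$. Indeed, at each stage each copy has the same joint law with the other variables as the original.

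2) The law of $\omega$ is invariant under permuting the copies of any $z_i$. Each stage creates its own symmetry. It preserves the earlier ones because the conditional law being sampled is invariant under them.

3) We have $\operatorname{def}(\omega)\le L^pD$. If $y$ denotes the other variables, a stage changes $\operatorname{def}(y,z_i)$ to
$$\operatorname{def}(y)+L[\operatorname{def}(y,z_i)-\operatorname{def}(y)]\le L\operatorname{def}(y,z_i).$$

The $\lfloor L/2\rfloor$ blocks $(z_i(2l-1),z_i(2l))_{i\in[p]}$ all have the same joint law with $w_0$. Also $\operatorname{def}(w_0)\le D$. Subadditivity of entropy given $w_0$ therefore gives

$$\operatorname{def}\big(w_0,(z_i(1),z_i(2))_i\big)\le D+\frac{L^pD}{\lfloor L/2\rfloor}\le4L^{p-1}D.\tag{15}$$

*The precoder.* Let $U$ be uniform on $[L]^p$ and independent of $\omega$, and realize $\tilde W$ as $W(U)$. On functions of $(\omega,u)$, let $\mathsf M_i$ now average over $u_i$, and define $\Pi_A$ by (6).

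Block $i$ of $x_t(W(u),s)$ does not depend on $u_i$. By (F4), the matrices $K^0_A=\Gamma[\Pi_Ax]$ form a precoder, and they sum to $\Gamma[x]$. We obtain $(K_A)$ by adding $(C/L)\Omega_i$ to $K^0_{\{i\}}$ for each $i$, with $C$ chosen below. Its power is at most $(1+C/L)P$.

*The predictor.* A cut contains all supersets of its members, so expanding (6) gives
$$\sum_{A\in\mathcal A}\Pi_A=\sum_{A\in\mathcal A}\gamma_A\prod_{i\in A}\mathsf M_i,\qquad\sum_A|\gamma_A|\le3^p.$$

Let $\mathsf M'_i=\mathsf M_i-(1-\mathsf M_i)/(L-1)$. This operator averages over the $L-1$ values other than $u_i$. On the range of each $\Pi_{A'}$, the operators $\prod_{i\in A}\mathsf M_i'$ and $\prod_{i\in A}\mathsf M_i$ are scalars that differ by at most $1/(L-1)$. Hence

$$\Gamma\Big[x-\sum_{A\in\mathcal A}\gamma_A\prod_{i\in A}\mathsf M'_i\,x\Big]\preceq\sum_{A\notin\mathcal A}K_A^0+\frac{C_1}L\Gamma[x],\tag{16}$$

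where $C_1$ depends only on $p$.

Obtain $U^A$ from $U$ by independently replacing each coordinate in $A$ with a uniformly chosen different value. For each $A\in\mathcal A$, draw $L$ samples $T_{A,l}$ from the conditional law of $W(U^A)$ given $\tilde W$. All samples are conditionally independent given $\tilde W$. Put
$$F^0_t=\sum_{A\in\mathcal A}\frac{\gamma_A}L\sum_{l=1}^Lx_t(T_{A,l},s).$$

Given $\tilde W$, the mean of $x-F^0$ is the conditional expectation of the vector in (16). Conditional expectation can only decrease $\Gamma$. Each $T_{A,l}$ is uniform on $\mathcal G$, so the sampling noise adds at most $L^{-1}\sum_A\gamma_A^2\,\Gamma[x]$. With $C\ge p(C_1+9^p)$, we get
$$\Gamma[x-F^0]\preceq\sum_{A\notin\mathcal A}K^0_A+\frac CL\,\Omega.$$

Let $F$ agree with $F^0$ on the blocks in $J$ and with $x$ on the other blocks. Restricting the last inequality to the blocks in $J$ gives (11).

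*The cost.* Since $T_{A,l}-\tilde W\in N_A$, we have $H(T_{A,l}\mid\tilde V_{\mathcal A})\le\log|N_A|$.

By symmetry, $(\tilde W,T_{A,l}-\tilde W)$ has the law of
$$\Big(w_0+\sum_iz_i(1),\ \sum_{i\in A}\big(z_i(2)-z_i(1)\big)\Big).$$
This is the image of the vector in (15) under a homomorphism onto $\mathcal W\times N_A$. Therefore $H(T_{A,l}\mid\tilde W)\ge\log|N_A|-4L^{p-1}D$.

There are at most $2^pL$ samples, each of cost at most $4L^{p-1}D$. So (14) gives (12) with $\kappa=p+1$.

*B) All pairs have the same common part: $\kappa=2$*

Part A covers $p=1$, so let $p\ge2$. In $L^2(\tilde W)$, let $\mathcal H_i$ be the subspace of functions of $\tilde V_{\{i\}}$, and let $\mathsf E_i$ be the orthogonal projection onto it. On $\mathcal H_i$ define
$$\mathsf a_i=\sum_{i'\ne i}\mathsf E_i\mathsf E_{i'}\mathsf E_i,\qquad \mathsf Q_i=\big(1+\tfrac L2\mathsf a_i\big)^{-1}.$$
Then $\langle f,\mathsf a_if\rangle=\sum_{i'\ne i}\|\mathsf E_{i'}f\|^2$ for $f\in\mathcal H_i$.

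For $f_i,g_i\in\mathcal H_i$ we have $\langle f_i,g_{i'}\rangle=\langle\mathsf E_{i'}f_i,g_{i'}\rangle$. Summing over ordered pairs gives

$$\sum_{i\ne i'}|\langle f_i,g_{i'}\rangle|\le\frac L2\sum_i\langle f_i,\mathsf a_if_i\rangle+\frac p{2L}\sum_i\|g_i\|^2.\tag{17}$$

*The precoder.* Put $y_i=\mathsf Q_if_i$. By (17) and the bound $\|2f_i-y_i\|\le2\|f_i\|$,
$$\begin{aligned}\Big\|\sum_if_i\Big\|^2&\ge\Big\langle\sum_iy_i,\sum_i(2f_i-y_i)\Big\rangle\\&\ge\sum_i\Big[2\langle y_i,f_i\rangle-\big\langle y_i,(1+\tfrac L2\mathsf a_i)y_i\big\rangle-\tfrac{2p}L\|f_i\|^2\Big]\\&=\sum_i\big\langle f_i,(\mathsf Q_i-\tfrac{2p}L)f_i\big\rangle.\end{aligned}$$
Thus the following quadratic forms on $\bigoplus_i\mathcal H_i$ are positive semidefinite:
$$\mathsf q_{[p]}(f)=\Big\|\sum_if_i\Big\|^2-\sum_i\big\langle f_i,(\mathsf Q_i-\tfrac{2p}L)f_i\big\rangle,\qquad \mathsf q_{\{i\}}(f)=\big\langle f_i,(\mathsf Q_i+\tfrac p{2L})f_i\big\rangle.$$

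For these sets $A$ and every block vector $v=(v_1,\dots,v_p)$, define
$$v^{\mathsf T}K_A(s)v=\frac1n\sum_t\mathsf q_A\Big(\big(v_i^{\mathsf T}x_{i,t}(\cdot,s)\big)_i\Big).$$
Set all other $K_A$ to zero.

Each $\mathsf q_A$ is a finite sum of squares of linear functionals that do not depend on $s$. Each functional and each time supply one column of $G_A$, whose $i$-th block depends only on $\xi_i(s)$ and vanishes for $i\notin A$. So $(K_A)$ comes from a precoder, and
$$\sum_AK_A=\Gamma[x]+\frac{5p}{2L}\,\Omega.$$
This gives the power bound. It also settles the empty cut, with $V$ constant and $F=0$.

*The predictor.* Every nonempty cut contains $[p]$. For each ordered pair $i\ne i'$, draw $L$ samples $T_{i,i',l}$ from the conditional law of $\tilde V_{\{i'\}}$ given $\tilde V_{\{i\}}$. All samples are conditionally independent given $\tilde W$.

For $f_i\in\mathcal H_i$, put $r_i=(1+L\mathsf a_i)^{-1}f_i$ and
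$$\hat f_i=\sum_{i'\ne i}\sum_{l=1}^L(\mathsf E_{i'}r_i)(T_{i,i',l}).$$
Given $\tilde W$, the mean of $\hat f_i$ is $L\mathsf a_ir_i=f_i-r_i$. Its expected conditional variance is at most $L\langle r_i,\mathsf a_ir_i\rangle$. The $\hat f_i$ are conditionally independent. Using (17), we obtain
$$\begin{aligned}\mathbb E\Big|\sum_{i\in J}(f_i-\hat f_i)\Big|^2&\le\Big\|\sum_{i\in J}r_i\Big\|^2+L\sum_{i\in J}\langle r_i,\mathsf a_ir_i\rangle\\&\le\sum_{i\in J}\Big[\big\langle r_i,(1+\tfrac{3L}2\mathsf a_i)r_i\big\rangle+\tfrac p{2L}\|r_i\|^2\Big]\le\sum_{i\in J}\mathsf q_{\{i\}}(f).\end{aligned}$$
The last step uses $\|r_i\|\le\|f_i\|$ and the inequality $(1+\frac32u)(1+\frac12u)\le(1+u)^2$ at each eigenvalue $u$ of $L\mathsf a_i$.

The map $f_i\mapsto\hat f_i$ is linear. Applying it to each coordinate of $x_{i,t}(\cdot,s)$, $i\in J$, defines $F$ and proves (11).

*The cost.* The cost of $T_{i,i',l}$ is at most $H(\tilde V_{\{i'\}}\mid\tilde V_{[p]})-H(\tilde V_{\{i'\}}\mid\tilde V_{\{i\}})$. The first entropy is at most $\log(|N_{[p]}|/|N_{i'}|)$. The second is at least
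$$\log\frac{|\mathcal G|}{|N_i\cap N_{i'}|}-\log\frac{|\mathcal W|}{|N_i|}=\log\frac{|N_i+N_{i'}|}{|N_{i'}|}-D.$$
Since $N_i+N_{i'}=N_{[p]}$, each sample costs at most $D$. There are at most $p^2L$ samples, so (14) gives (12) with $\kappa=2$. ∎

## Appendix II
### Proof of Lemma 3

Drop the index $j$. In this appendix $C$ may change from line to line.

In Lemma 1, let $Q_t$ be the true conditional density of $Y_t$ given $(V,S_t)$. Then $\mathbb E\imath_t=I(\tilde W;Y_t\mid V,S_t)$. Let $\Pr^*$ keep the law of $(\tilde W,V)$ and, given this pair, condition the states and noise on $\mathcal D$. Its density is at most $1_{\mathcal D}/\beta$.

Put $\bar\imath_t=\imath_t-\mathbb E[\imath_t\mid\tilde W,V]$. Lemma 1 gives the asserted inequality with
$$\zeta=\max\Big\{0,\ \frac1n\mathbb E^*\sum_t\bar\imath_t\Big\}.$$
The integrability required there follows from the next estimate.

*A moment bound.* Let $\rho$ be the density on $\mathbb R^b$ proportional to $(1+\|y\|)^{-b-1}$, and let $\theta=1/(2b+2)$. Since $\phi\le1$,
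$$e^{\theta\imath_t}\le\rho(Y_t)^{-2\theta}+\Big(\frac{\rho(Y_t)}{Q_t}\Big)^{2\theta}\le C(1+\|Y_t\|)+\frac{\rho(Y_t)}{Q_t},\qquad e^{-\theta\imath_t}\le1+e^{-\imath_t}.$$
Both $\rho(Y_t)/Q_t$ and $e^{-\imath_t}$ have mean one. By (4) and the Cauchy–Schwarz inequality,
$$\frac1n\sum_t\mathbb E\|Y_t\|\le\Big(\mathbb E\|\mathbf H(S)\|^2\sum_iP_i\Big)^{1/2}+\sqrt b.$$
Hence $\frac1n\sum_t\mathbb Ee^{\theta|\imath_t|}\le C$. By the conditional Jensen inequality,

$$\frac1n\sum_t\mathbb E\,e^{\theta|\bar\imath_t|/2}\le C.\tag{18}$$

*I.i.d. states.* Given $(\tilde W,V)$, the $\bar\imath_t$ are independent and centered. For $0<\lambda\le\theta/4$, Jensen's inequality and the bound $e^x\le1+x+x^2e^{|x|}$ give
$$\begin{aligned}\lambda\,\mathbb E^*\Big[\sum_t\bar\imath_t\,\Big|\,\tilde W,V\Big]&\le\log\frac1\beta+\sum_t\log\mathbb E\big[e^{\lambda\bar\imath_t}\mid\tilde W,V\big]\\&\le n\delta+\lambda^2\sum_t\mathbb E\big[\bar\imath_t^{\,2}e^{\lambda|\bar\imath_t|}\mid\tilde W,V\big].\end{aligned}$$
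Averaging over $(\tilde W,V)$ and using (18), we obtain $\zeta\le\delta/\lambda+C\lambda$. The choice $\lambda=\min\{\theta/4,\sqrt\delta\}$ gives $\zeta\le C(\sqrt\delta+\delta)$.

*Mixing states.* Here we use $\zeta\le\beta^{-1}\mathbb E|\frac1n\sum_t\bar\imath_t|$. Clip each $\bar\imath_t$ to $[-M,M]$ and center it again given $(\tilde W,V)$. By (18), this changes the last expectation by at most $C/M$.

Given $(\tilde W,V)$, the clipped variable at time $t$ is a function of $(S_t,Z_t)$. After averaging over the independent noises, the covariance at distinct times $t,t'$ is that of a function of $S_t$ and a function of $S_{t'}$, each bounded by $M$. Ibragimov's inequality [26] bounds such a covariance in absolute value by $4M^2\mu_{|t-t'|}$. Therefore $\zeta\le\tau_n/\beta$, where
$$\tau_n=\inf_{M>0}\Big\{\frac CM+M\Big(\frac1n+\frac8n\sum_{k=1}^n\mu_k\Big)^{1/2}\Big\}\longrightarrow0.$$
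This completes the proof. ∎
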